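# Lower bounds for the regularized construction of fuzzy controllers from non-attainable data

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study how accurately a Sugeno controller with B-spline membership functions of order $k\ge3$ and $\ell$ free knots can be identified when no controller fits the exact data. Burger, Haslinger, Bodenhofer and Engl stated the rate $O(\sqrt\delta)$ under a source condition and uniqueness of the best fit. We show that these hypotheses do not suffice, even if the parameter-to-output map has an injective derivative. For odd $k$ and $\ell\ge(k+3)/2$ we construct samples and data satisfying all of them near which no method can guarantee a Hölder exponent above $1/(2(k-1)^{\ell-(k+1)/2}-1)$. For fixed odd $k$ and well-posed problems with simple knots, this exponential decay is sharp up to the base.

A second construction works for every $k\ge3$, with arbitrarily dense samples that avoid the knots. It gives the exact exponent $1/(N-1)$ for each even $N$ with $4\le N\le(k-2)\ell+1$.

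## 1. INTRODUCTION

Tuning a Sugeno controller with B-spline membership functions amounts to fitting a spline with free knots. The knots determine the meaning of the linguistic terms, and the coefficients are the consequents of the rules. A controller that is meant to be read therefore needs stable parameters. It also needs a small rule base, so one cannot expect it to reproduce even noise-free data.

### 1.1. Convergence rates without attainability

Burger, Haslinger, Bodenhofer and Engl [4] analyzed Tikhonov regularization in this setting. Their Theorem 4.2 asserts that the parameter error is $O(\sqrt\delta)$ at noise level $\delta$ if the regularization parameters are of order $\sqrt\delta$. It assumes the source and smallness conditions familiar from the attainable case [7], and replaces attainability by uniqueness of the metric projection of the data onto the range.

We show that the exponent guaranteed by these assumptions must tend to zero as the number of rules grows. For odd order it does so exponentially fast (Theorem 5.1). The experiments in [4] use, among others, the sizes $(k,\ell)=(3,8)$ and $(5,10)$. For controllers of these sizes our data allow no exponent above $1/127$ and $1/32767$, respectively.

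A second family of examples covers every order $k\ge3$ and the densely sampled situation of [4, Remark 4.1] (Theorem 5.2). It shows that [4, Theorem 4.2], as printed, fails whenever $(k-2)\ell\ge3$. That theorem is deduced from an abstract result in [2], about which we make no claim.

In all our examples the solution is unique, the knots are simple, and the derivative is injective. Thus the parameters depend Lipschitz continuously on the fitted values. It is the fitted values themselves that are unstable.

### 1.2. Related work

The role of curvature in nonlinear least squares is classical [5], as is the relation between degenerate distance functions and contact with spheres [12]. Christof [6] proved non-uniqueness and instability of best approximations to non-attainable data for conic approximation schemes, including linear free-knot splines. Our question is quantitative and concerns data whose best approximation is unique.

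Łojasiewicz inequalities were connected with regularization rates in [8]. For general polynomials and semialgebraic functions their exponents are at most exponential in the dimension [1, 9, 10]. Chains of equations in which each variable is a power of the next show that this order is attained; see [10]. Section 3 borrows this idea. The difficulty is to realize such a chain at the *global* minimum of a spline fitting problem with injective derivative. The key ingredient is a data set with a whole arc of best approximations. Section 4 uses the idea of an osculating sphere. Our sign-counting arguments are in the spirit of the moment theory of Micchelli and Pinkus [11].

## 2. LEAST SQUARES TUNING OF SUGENO CONTROLLERS

### 2.1. Basic definitions

Let $k\ge3$, $d=k-1$, and let $\Pi_d$ be the polynomials of degree at most $d$. All vector norms are Euclidean. The parameter set is
$$\Theta=\{\theta=(\alpha,t):\ \alpha\in\mathbb R^{k+\ell},\ 0<t_1\le\dots\le t_\ell<1\}.$$
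The controller output is $s_\theta=\sum_j\alpha_jb_j(\cdot\,;t)$. Here $b_1,\dots,b_{k+\ell}$ are the normalized B-splines of order $k$ with $k$-fold knots at $0$ and $1$, taken right-continuous at interior knots. For samples $x_1<\dots<x_m$ in $[0,1]$ put $F(\theta)=(s_\theta(x_i))_{i\le m}$.

If the knots are simple, then
$$s_\theta(x)=p(x)+\sum_{j=1}^{\ell}c_j(x-t_j)_+^d,\qquad p\in\Pi_d. \tag{2.1}$$
We call $c_j$ the *jump* at $t_j$. The change of variables between $(\alpha,t)$ and $(p,c,t)$ is an analytic diffeomorphism. Hence $F'$ is locally Lipschitz at simple knots, and $F$ is analytic there if no knot is a sample.

Every pair $(\theta,F(\theta))$ is a limit of such pairs with simple knots, obtained by moving the knots to the left by distinct small amounts. We may therefore assume that minimizing sequences have simple knots.

Given exact data $y$, noisy data with $\|y^\delta-y\|\le\delta$, and a prior $\theta^*=(0,t^*)$, we consider
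$$\|F(\theta)-y\|^2=\min_\theta \tag{2.2}$$
and its regularization
$$J(\theta):=\|F(\theta)-y^\delta\|^2+\beta\|\theta-\theta^*\|^2=\min_\theta. \tag{2.3}$$
As in [4, Theorem 4.2], the sample positions are exact and the two regularization parameters of [4] are equal. The source and smallness conditions at a solution $\theta^0$ of (2.2) read
$$\theta^0-\theta^*=F'(\theta^0)^*w,\qquad L_F\|w\|<1, \tag{2.4}$$
where $L_F$ is a Lipschitz constant of $F'$ on a ball about $\theta^0$.

**Definition 2.1.** A solution $\theta^0$ of (2.2) is *regular* if its knots are simple, $F'(\theta^0)$ is injective, and every minimizing sequence in $\Theta$ converges to $\theta^0$. Put
$$E(\theta)=\|F(\theta)-y\|^2-\|F(\theta^0)-y\|^2.$$
The solution is *flat of order $N$* if there is a $C^1$ curve $\theta(u)=(\alpha(u),t(u))$, $0\le u\le u_0$, with $\theta(0)=\theta^0$, $t'(0)\ne0$ and $E(\theta(u))=O(u^N)$.

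A regular solution is the only solution. Its image is the unique point nearest to $y$ in the range of $F$, and hence also in the intersection of the range with any ball about $F(\theta^0)$. So a regular solution satisfying (2.4) meets all hypotheses of [4, Theorem 4.2].

### 2.2. Interpolation and sign changes

**Lemma 2.1.** *Let $s$ have the form (2.1) with $r\ge0$ simple knots and nonzero jumps. Let $z_1<\dots<z_{k+2r}$ satisfy $z_{2j}<t_j<z_{k+2j-1}$ for $j\le r$. Then the values at the $z_i$ are $C^1$ local coordinates for the splines with $r$ knots near $s$. They are analytic coordinates if no $z_i$ is a knot.*

*Proof.* The derivatives of (2.1) with respect to $(p,c,t)$ form a basis of the splines with double knots at the $t_j$. The inequalities are the Schoenberg–Whitney conditions for unique interpolation from this space [3, Chapter XIII]. Apply the inverse function theorem. ∎

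**Lemma 2.2.** *Let $f$ be a spline of degree $d$ with simple knots whose values at $z_1<\dots<z_{k+r}$ strictly alternate in sign. Then $f$ has $r$ knots in $(z_1,z_{k+r})$ whose jumps strictly alternate, the last having the sign of $f(z_{k+r})$.*

*Proof.* If an absolutely continuous function alternates at some points, its derivative alternates at intermediate points, one fewer in number, with the same last sign. These points can be chosen away from the knots. After $d$ steps, the step function $f^{(d)}$ alternates at $r+1$ points. Between two consecutive ones it has a jump of the required sign. ∎

## 3. FLAT SOLUTIONS FOR ODD ORDER

In this section $d$ is even. We first construct a problem with one knot whose best approximations form an arc.

**Lemma 3.1 [An arc of best approximations].** *Let $I$ be an open interval containing $\tau_0$. Let $\Lambda$ be a linear functional on $\Pi_d$ with $\Lambda((\cdot-\tau_0)^r)\neq0$ for $0\le r\le d$. There are points $\xi_1<\dots<\xi_{m_0}$ in $I$, a vector $z\in\mathbb R^{m_0}$ and $\omega>0$ with the following properties.*

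(a) *At least $k$ points lie on each side of $[\tau_0,\tau_0+\omega]$. Moreover, $z_1=\dots=z_k=0$ and $\sum_iz_ip(\xi_i)=0$ for all $p\in\Pi_d$.*

(b) *The minimum of $\sum_i(z_i-g(\xi_i))^2$ over all $g=p+c(\cdot-t)_+^d$ is $\|z\|^2-1$. The minimizers form a smooth family*
$$g_\tau=p_\tau+c_\tau(\cdot-\tau)_+^d,\qquad \tau_0\le\tau\le\tau_0+\omega,\quad c_\tau\ne0.$$
*Every minimizing sequence has a subsequence along which $(p,c,t)$ converges.*

(c) *The function $\tau\mapsto\Lambda(p_\tau)$ is strictly decreasing.*

*Proof.* We may assume $\tau_0=0$. Consider finite multisets $\mathcal A\subset(-\infty,0]$ and $\mathcal B\subset[0,\infty)$, each with at least $k$ distinct points, and define
$$H(t)=\min_{p\in\Pi_d}\Big[\sum_{x\in\mathcal A}p(x)^2+\sum_{x\in\mathcal B}\big(p(x)+(x-t)^d\big)^2\Big].$$
Let $G_{\mathcal A},G_{\mathcal B}$ be the two Gram matrices on $\Pi_d$. The minimizing polynomial is $-T(\cdot-t)^d$, where $T=(G_{\mathcal A}+G_{\mathcal B})^{-1}G_{\mathcal B}$ is invertible. The function $H\in\Pi_{2d}$ is the quadratic form $G_{\mathcal B}-G_{\mathcal B}T$ evaluated at $(\cdot-t)^d$.

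*Step 1: making $H$ a square.* Choose $2d$ angles $\varphi_i\in(-\pi/2,\pi/2)$ with spacing $\pi/(2d)$. Since $\sin^{2d}\varphi$ is a trigonometric polynomial of degree $d$ in $2\varphi$, the sum $\sum_i\sin^{2d}(\varphi_i-\varphi)$ is a constant $\kappa_0>0$. Choose $b$ so that all $\zeta_i=b+\tan\varphi_i$ are positive, and put $w_i=\cos^{2d}\varphi_i$. Substituting $t=b+\tan\varphi$ gives
$$\sum_{i=1}^{2d}w_i(\zeta_i-t)^{2d}=\kappa_0Q_0(t)^2,\qquad Q_0(t)=\big(1+(t-b)^2\big)^{d/2}\in\Pi_d.$$
The polynomials $(\zeta_i-t)^{2d-1}$ and $Q_0^2$ form a basis of $\Pi_{2d}$. Thus we have found a zero with invertible derivative of the map
$$(\zeta,\kappa)\mapsto\sum_iw_i(\zeta_i-t)^{2d}-\kappa Q_0^2\in\Pi_{2d}.$$

For a large integer $W$, let $\mathcal A$ contain $W^2$ copies of each of $-1,\dots,-k$, and let $\mathcal B$ contain $\lfloor Ww_i\rfloor$ copies of $\zeta_i$. Add $k$ copies of $0$ to each multiset. Then $G_{\mathcal B}=O(W)$ and $T=O(W^{-1})$, and the same holds for their derivatives in $\zeta$. So $H/W$ tends to $\sum_iw_i(\zeta_i-t)^{2d}$, locally in $C^1$ as a function of $\zeta$. Fix $W$ so large that the nondegenerate zero persists. We obtain points for which

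- $H=Q^2$ with a polynomial $Q$ of degree $d$ that is positive on $\mathbb R$;
- $Q^2$ and the derivatives $\partial H/\partial\zeta_i$ span $\Pi_{2d}$.

*Step 2: scaling and separating the points.* Put $p_\tau=-T(\cdot-\tau)^d/Q(\tau)$. Its derivative $\dot p$ with respect to $\tau$ at $0$ is nonzero, because $T$ is invertible. Dilating all points by $\lambda>0$ preserves the two properties above and replaces $\dot p(x)$ by $\lambda^{-1}\dot p(x/\lambda)$. By the assumption on $\Lambda$, its value on this function is a nonzero polynomial in $1/\lambda$. After a small dilation, therefore, all points lie in $I$ and $\Lambda(\dot p)\neq0$.

Now replace the copies of $0$ by $-d\omega,\dots,0$ in $\mathcal A$ and by $\omega,\dots,k\omega$ in $\mathcal B$. Replace the copies of every other point $x$ by $x,x+\omega,x+2\omega,\dots$. By the implicit function theorem we can adjust $\zeta$ and a constant factor of $Q$, continuously in $\omega$, so that $H=Q^2$ still holds. For small $\omega>0$ we obtain distinct points $\xi_i\in I$, whose number $m_0$ does not depend on $\omega$. By continuity, $\Lambda(p_\tau)$ is strictly monotone on $[0,\omega]$.

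*Step 3: the data.* Let $P$ be the orthogonal projection of $\mathbb R^{m_0}$ onto the complement of the sampled polynomials. Put $e(t)=P\big((\xi_i-t)_+^d\big)_i$ and $\varrho(t)=\operatorname{dist}(t,[0,\omega])$. The vector equal to $0$ on $\mathcal A$ and to $(\xi_i-t)^d$ on $\mathcal B$ has a projection of norm $Q(t)$. Its entries differ from $(\xi_i-t)_+^d$ by at most $\varrho(t)^d$. Hence
$$\big|\,\|e(t)\|-Q(t)\big|\le\sqrt{m_0}\,\varrho(t)^d. \tag{3.1}$$

Let $M_i$ be the normalized B-spline with knots $i\omega,\dots,(i+k)\omega$. Expand $Q=\sum_{i\in\mathbb Z}q_iM_i$ and put $Y=\sum_{i=-d}^0q_iM_i$. Then $Y=Q$ on $[0,\omega]$, and $Y$ vanishes outside $(-d\omega,k\omega)$. As $\omega\to0$, each fixed $q_i$ tends to the positive limit of $Q(0)$. On $[-d\omega,k\omega]$ we therefore have $Y\ge0$ and
$$Q-Y\ge C_1\Big(1-\sum_{i=-d}^0M_i\Big)\ge C_2(\varrho/\omega)^d,$$
with $C_1,C_2>0$ independent of small $\omega$. For the last inequality, note that the bracket depends only on $t/\omega$, is positive outside $[0,\omega]$, and equals $(\varrho/\omega)^d/d!$ when $\varrho\le\omega$. With (3.1) we obtain, for small $\omega$,
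$$Y=\|e\|\ \text{ on }[0,\omega],\qquad 0\le Y<\|e\|\ \text{ on }[-d\omega,k\omega]\setminus[0,\omega]. \tag{3.2}$$

Each $M_i(t)$ is a multiple of a $k$-th divided difference of $(\cdot-t)_+^d$. Thus $Y(t)=\langle z,e(t)\rangle$ for a vector $z=Pz$ supported on the points $-d\omega,\dots,k\omega$. This gives (a). Identifying $g$ with its vector of samples, we have
$$\|z-g\|^2=\|g-Pg\|^2+\|z\|^2-2cY(t)+c^2\|e(t)\|^2.$$
If $Y(t)=0$, this is at least $\|z\|^2$. Otherwise its minimum over $(p,c)$ is $\|z\|^2-Y(t)^2/\|e(t)\|^2$. Now (b) follows from (3.2), with $c_\tau=1/Q(\tau)$. Minimizing sequences are bounded because $\|e\|$ is bounded away from zero on $[-d\omega,k\omega]$. Finally, replacing $z$ and $g_\tau$ by their negatives if necessary gives (c). ∎

Next we attach further knots to the left of this configuration. They follow the motion of $p_\tau$ while interpolating all additional data except one value, where they leave an extremely small error. This error makes one end of the arc the unique solution.

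**Proposition 3.1 [Exponential flatness].** *Let $k$ be odd and $\nu=\ell-(k+1)/2\ge1$. For any $0<t_1^0<\dots<t_\ell^0<1$ there are samples and data for which (2.2) has a regular solution with knots $t^0$ that is flat of order $2d^{\nu}$.*

*Proof. Step 1: construction.* Choose $x_1<\dots<x_k$ in $(0,t_1^0)$ and
$$x_{k+2j-1}=t_j^0,\qquad x_{k+2j}\in(t_j^0,t_{j+1}^0)\qquad(1\le j\le\nu).$$
These are $q=k+2\nu=2\ell-1$ samples. The polynomial
$$K(t)=\prod_{j=\nu+1}^{\ell-1}(t-t_j^0)^2$$
has degree $d$. Hence the identity $\Lambda((\cdot-t)^d)=K(t)$ defines a linear functional on $\Pi_d$. The derivatives of $K$ of orders $0,\dots,d$ are positive at $\tau_0:=t_\ell^0$, so Lemma 3.1 applies with $I=(t_{\ell-1}^0,1)$. Append its points as $x_{q+i}=\xi_i$.

Let $s_*=\sum_{j<\ell}(\cdot-t_j^0)_+^d$. For a small $\varepsilon>0$, to be fixed in Step 3, define
$$y_i=s_*(x_i)+\varepsilon p_{\tau_0}(x_i)\quad(i\le q),\qquad y_{q+i}=s_*(\xi_i)+\varepsilon z_i.$$
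Let $\theta^0$ represent $s_0=s_*+\varepsilon g_{\tau_0}$. Its squared residual is $\rho^2=\varepsilon^2(\|z\|^2-1)$.

By construction, $x_{2j+1}<t_j^0<x_{k+2j}$ for $j<\ell$. Lemma 2.1 therefore applies to
$$\text{the knots }t_1^0,\dots,t_r^0\text{ and the nodes }x_2,\dots,x_{k+2r+1}\qquad(0\le r\le\ell-1). \tag{3.3}$$
For $r=\ell-1$ the last node is $x_{q+k}=\xi_k$.

A vector in the kernel of $F'(\theta^0)$ corresponds to a spline with double knots at $t^0$ that vanishes at all samples. By (a), its two pieces adjacent to $t_\ell^0$ vanish. By (3.3), it vanishes identically. Thus $F'(\theta^0)$ is injective.

*Step 2: the flat curve.* For small $u\ge0$ put $\tau=\tau_0+u$. By (3.3) there is a $C^1$ family $\sigma_u$ of splines with $\ell-1$ knots $t_j(u)$ such that $\sigma_0=s_*+\varepsilon p_{\tau_0}$ and
$$\sigma_u(x_i)=y_i\quad(2\le i\le q),\qquad \sigma_u(\xi_i)=(s_*+\varepsilon p_\tau)(\xi_i)\quad(1\le i\le k).$$
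The last polynomial pieces of $\sigma_u$ and $s_*+\varepsilon p_\tau$ then coincide. Let $\theta(u)$ represent $\sigma_u+\varepsilon c_\tau(\cdot-\tau)_+^d$. Its squared residual on the $\xi_i$ is exactly $\rho^2$, so
$$E(\theta(u))=\big(\sigma_u(x_1)-\sigma_0(x_1)\big)^2. \tag{3.4}$$

For $0\le r<\nu$, delete from the representation (2.1) of $\sigma_u$ all terms with $j>r$. The values of the remaining spline at $x_2,\dots,x_{k+2r}$ do not depend on $u$. Its value at $x_{k+2r+1}=t_{r+1}^0$ changes by $O(|t_{r+1}(u)-t_{r+1}^0|^d)$. By (3.3), its parameters change by the same order.

Starting from $t_\nu(u)-t_\nu^0=O(u)$, we obtain successively
$$t_r(u)-t_r^0=O\big(u^{d^{\nu-r}}\big),\qquad r=\nu,\dots,1.$$
The case $r=0$ shows that the first polynomial piece changes by $O(u^{d^\nu})$. Hence (3.4) is $O(u^{2d^\nu})$, while the last knot moves with speed one.

*Step 3: locating the knots of a competitor.* By (3.3) there are splines $\sigma^\pm$ with $\ell-1$ knots $t_j^\pm$ and positive jumps, arbitrarily close to $s_*$, such that $s_*-\sigma^\pm$ strictly alternates at $x_2,\dots,x_{q+k}$ with last sign $\pm$. Fix them so close that the inequalities $t_j^+\le t_j\le t_j^-$, $j<\ell$, imply
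$$x_{k+2j-2}<t_j<x_{k+2j}\quad(j\le\nu),\qquad x_q<t_j<\xi_1\quad(\nu<j<\ell). \tag{3.5}$$
We also require that, for these knots, the linear map from $(p,c)$ to the values at $x_2,\dots,x_{q+k}$ is uniformly injective.

Let $s$ be a spline with $\ell$ simple knots and squared residual less than $\varepsilon^2\|z\|^2$. Then $s-s_*=O(\varepsilon)$ at the samples. Fix $\varepsilon$ so small that, for every such $s$, the function $s-\sigma^\pm$ has the signs of $s_*-\sigma^\pm$ at $x_2,\dots,x_{q+k}$. By Lemma 2.2, it has $2\ell-2$ alternating jumps to the left of $\xi_k$. The positive ones come from $s$. So $s$ has at least $\ell-1$ knots with positive jumps there.

The remaining knot lies to the right of $\xi_k$. Otherwise $s-s_*$ would be a polynomial on $[\xi_k,1]$, and by (a) the squared residual would be at least $\varepsilon^2\|z\|^2$. The negative jumps in the alternating sequence are therefore located at the $\ell-1$ knots of $\sigma^\pm$. This gives $t_j^+<t_j<t_j^-$ for $j<\ell$.

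In particular, $(s-s_*)/\varepsilon$ has only one knot on $[\xi_1,1]$. By (b), the squared residual of $s$ on the $\xi_i$ is at least $\rho^2$. Thus $\theta^0$ is a global minimizer.

Moreover, every minimizing sequence has a subsequence along which $(p,c,t)$ converges. The limit $s$ satisfies (3.5), has $c_j\ge0$ for $j<\ell$, and agrees with $s_0$ at $x_1,\dots,x_q$. On $[\xi_1,1]$ it equals $s_*+\varepsilon g_\tau$ for some $\tau\in[\tau_0,\tau_0+\omega]$.

*Step 4: identifying the limit.* The values at $x_1,\dots,x_k$ show that $s$ and $s_0$ have the same polynomial part. Let $j\le\nu$ and suppose that their first $j-1$ knots and jumps agree. Evaluation at $t_j^0$ and at $\eta=x_{k+2j}$ gives
$$c_j(t_j^0-t_j)_+^d=0,\qquad c_j(\eta-t_j)^d=(\eta-t_j^0)^d. \tag{3.6}$$
Hence $t_j\ge t_j^0$. If $t_j>t_j^0$, then $c_j(x-t_j)^d>(x-t_j^0)^d$ for $x>\eta$. For $j<\nu$ this contradicts agreement at the sample $t_{j+1}^0$, since $c_{j+1}\ge0$. By induction, the first $\nu-1$ knots and jumps agree, and (3.6) holds for $j=\nu$.

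Comparing the pieces at $\xi_1$ now yields
$$\sum_{j=\nu}^{\ell-1}\big[c_j(x-t_j)^d-(x-t_j^0)^d\big]=\varepsilon(p_\tau-p_{\tau_0})(x). \tag{3.7}$$
Applying $\Lambda$, we find
$$\big[c_\nu K(t_\nu)-K(t_\nu^0)\big]+\sum_{j=\nu+1}^{\ell-1}c_jK(t_j)=\varepsilon\Lambda(p_\tau-p_{\tau_0}).$$
The function
$$\frac{K(t)}{(x_q-t)^d}=\prod_{j=\nu+1}^{\ell-1}\Big(\frac{t_j^0-t}{x_q-t}\Big)^2$$
is strictly increasing for $t<x_q$. By (3.6), the bracket is therefore nonnegative, and it vanishes only if $t_\nu=t_\nu^0$. The sum is nonnegative too, while the right-hand side is negative unless $\tau=\tau_0$. Hence $\tau=\tau_0$, $t_\nu=t_\nu^0$ and $c_\nu=1$.

What remains of (3.7) involves at most $d$ distinct powers $(x-t)^d$, and these are linearly independent. So the other knots and jumps agree as well. Every minimizing sequence thus converges to $\theta^0$. ∎

Since $\varepsilon$ can be arbitrarily small, so can the relative misfit $\rho/\|y\|$.

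## 4. FLAT SOLUTIONS FOR DENSE SAMPLES

The preceding construction places knots at samples and leaves some knot intervals almost empty. We now remove both features and allow any $k\ge3$. The order of flatness will be linear in $\ell$.

Fix simple knots $\bar t_1<\dots<\bar t_\ell$ in $(0,1)$, put $\bar t_{\ell+1}=1$, and let $S\subset[0,1]$ be finite. Choose $k$ nodes in $(0,\bar t_1)$ and two nodes $\eta_j<\tilde\eta_j$ in each $(\bar t_j,\bar t_{j+1})$, all outside $S$. All nodes except $\tilde\eta_1$ will be called *fixed nodes*.

For $c_j>0$ let $\bar s=\sum_jc_j(\cdot-\bar t_j)_+^d$. By Lemma 2.1 there is a unique analytic curve of splines $s_u$ through $\bar s$ that agree with $\bar s$ at the fixed nodes and satisfy $s_u(\tilde\eta_1)=\bar s(\tilde\eta_1)+u$.

**Lemma 4.1.** *The $c_j>0$ can be chosen so that no knot of $s_u$ is constant, and the coefficients of the polynomial pieces of $s_u$ span at least $(d-1)\ell+1$ functions of $u$ that are linearly independent modulo constants.*

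*Proof.* The first piece of $s_u$ is zero. Let $g_j(x;u)=c_j(u)(x-t_j(u))^d$ be the polynomial added at the $j$-th knot. The interpolation conditions read
$$g_j(\eta_j;u)=(c_j+a_j)(\eta_j-\bar t_j)^d,\qquad g_j(\tilde\eta_j;u)=(c_j+\tilde a_j)(\tilde\eta_j-\bar t_j)^d.$$
Here $a_1=0$ and $\tilde a_1=u/(\tilde\eta_1-\bar t_1)^d$. For $j>1$,
$$a_j=-(\eta_j-\bar t_j)^{-d}\sum_{i<j}\big(g_i(\eta_j;u)-g_i(\eta_j;0)\big),$$
and $\tilde a_j$ is defined likewise with $\tilde\eta_j$. These functions vanish at $u=0$ and do not depend on $c_j,\dots,c_\ell$.

Write $x-\bar t_j=l_j(x)+\tilde l_j(x)$ with affine functions satisfying $l_j(\tilde\eta_j)=\tilde l_j(\eta_j)=0$. Then
$$g_j=(c_j+a_j)(l_j+v_j\tilde l_j)^d,\qquad v_j=\Big(\frac{c_j+\tilde a_j}{c_j+a_j}\Big)^{1/d}. \tag{4.1}$$
The products $l_j^{d-r}\tilde l_j^{\,r}$ form a basis of $\Pi_d$. Hence the coefficients of $g_j$ span the functions $(c_j+a_j)v_j^r$, $0\le r\le d$.

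Consider the fields of germs $\mathbb F_0=\mathbb C(u)$ and $\mathbb F_j=\mathbb F_{j-1}(v_j)$. We have $a_j,\tilde a_j\in\mathbb F_{j-1}$. We choose the $c_j$ inductively so that each extension has degree $d$.

First we show that $a_j\ne\tilde a_j$. This is clear for $j=1$. For $j>1$ consider the functional
$$\psi(g)=\frac{g(\tilde\eta_j)}{(\tilde\eta_j-\bar t_j)^d}-\frac{g(\eta_j)}{(\eta_j-\bar t_j)^d}.$$
It does not annihilate $(x-\eta_{j-1})(x-\tilde\eta_{j-1})(x-\bar t_j)^{d-2}$, because the quotient of this polynomial by $(x-\bar t_j)^d$ is strictly decreasing for $x>\bar t_j$. This polynomial lies in the span of the $l_{j-1}^{d-r}\tilde l_{j-1}^{\,r}$ with $1\le r\le d-1$, so $\psi$ is nonzero on one of them. By (4.1) and the induction hypothesis, $\psi(g_{j-1})\notin\mathbb F_{j-2}$. Since $a_j-\tilde a_j-\psi(g_{j-1})\in\mathbb F_{j-2}$, it follows that $a_j\ne\tilde a_j$.

Regard $a_j$ and $\tilde a_j$ as meromorphic functions on the compact Riemann surface of $\mathbb F_{j-1}$. At least one is nonconstant. For all but finitely many $c_j$, it takes the value $-c_j$ with multiplicity one at a point where the other is finite and different from $-c_j$. The radicand in (4.1) then has a simple zero or pole. By Eisenstein's criterion at that point, $v_j$ has degree $d$ over $\mathbb F_{j-1}$. This completes the induction.

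Consequently $1$, $u$ and the functions $(c_j+a_j)v_j^r$ with $1\le j\le\ell$, $1\le r\le d-1$ are linearly independent. No $v_j$ is constant, so no knot is constant. ∎

**Proposition 4.1 [Flatness in the analytic case].** *Let $N$ be even with $4\le N\le(k-2)\ell+1$. There are samples containing $S$, and data, for which (2.2) has a regular solution $\theta^0$ that is flat of order $N$. Its knots are arbitrarily close to $\bar t$, none of them is a sample, and $E(\theta)\ge C\|\theta-\theta^0\|^N$ near $\theta^0$ for some $C>0$.*

*Proof.* Take $N$ of the independent functions from Lemma 4.1. The Wronskian of their derivatives is analytic and not identically zero. Move the origin of $u$ slightly so that, at $u=0$, this Wronskian is nonzero, $t_1'(0)\ne0$, and no knot belongs to $S$. Let $\hat t$ be the knots of the resulting spline $s_0$.

*Step 1: contact along the curve.* Choose a finite set $X_1\supset S\cup\{0,1\}$ with at least $k$ points in each knot interval, avoiding the knots and the nodes. For small $\omega>0$ put
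$$X=X_1\cup\{\hat t_j\pm\omega:\ j\le\ell\},\qquad \Gamma_j=[\hat t_j-\omega,\hat t_j+\omega],\qquad L(s;y)=\sum_{x\in X}(s(x)-y_x)^2.$$
The values on $X_1$ determine the polynomial pieces of $s_u$ linearly. By the Wronskian condition, the affine map
$$(y_x)_{x\in X_1}\mapsto\big(\partial_u^rL(s_u;y)|_{u=0}\big)_{r=1}^N \tag{4.2}$$
is onto. Set the data at $\hat t_j\pm\omega$ to zero, and choose the others so that
$$L(s_u;y)=L(s_0;y)+u^N+O(u^{N+1}). \tag{4.3}$$

As long as $t_j(u)\in\Gamma_j$, the values $s_u(\hat t_j\pm\omega)$ are values of the adjacent polynomial pieces. These are analytic in $(u,\omega)$ near $(0,0)$. Hence $y$ can be chosen bounded as $\omega\to0$, and there is $u_0>0$, independent of small $\omega$, such that
$$L(s_u;y)>L(s_0;y)\quad\text{if }0<|u|\le u_0\text{ and }t_j(u)\in\Gamma_j\text{ for all }j. \tag{4.4}$$

*Step 2: confining the knots.* Fix a compact interval in $(0,1)$ whose interior contains all nodes. Let $\mathcal P$ consist of the functions (2.1) with $c_j\ge0$ and with $t_1\le\dots\le t_\ell$ in this interval. Let $\mathcal Z\subset\mathcal P$ consist of those that agree with $s_0$ at the fixed nodes.

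A $k$-th divided difference of $(\cdot-t)_+^d$ is a B-spline in $t$. It is positive between its extreme nodes and zero elsewhere. By summing the divided differences over all sets of $k+1$ consecutive points of $X_1$, we see that a bound on $s|_{X_1}$ bounds the jumps of $s\in\mathcal P$, and then also its polynomial part. Thus sequences in $\mathcal P$ with bounded $L$ have subsequences with convergent parameters. If the limit function is $s_0$, the limit parameters are those of $s_0$, since $s_0$ has $\ell$ distinct knots with nonzero jumps.

Let $V(s)$ be the sum of the $k$-th divided differences of $s$ over those sets of $k+1$ consecutive points of $X$ that lie in a single knot interval of $s_0$. On $\mathcal P$ we have $V\ge0$. Equality holds exactly when all knots with nonzero jumps lie in $\bigcup_j\Gamma_j$.

For small $\omega$, the only $s\in\mathcal Z$ with $V(s)=0$ and $L(s;y)\le L(s_0;y)$ is $s_0$. Otherwise take a convergent sequence of counterexamples with $\omega\to0$. Its limit is a spline with knots $\hat t$ that agrees with $s_0$ at the fixed nodes. Reading these conditions from left to right shows that the limit is $s_0$. The counterexamples are thus eventually of the form $s_u$ with small $u$ and $t_j(u)\in\Gamma_j$, contrary to (4.4). Fix such an $\omega$.

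For large $R$, the spline $s_0$ is the unique minimizer of $L(\cdot\,;y)+RV$ on $\mathcal Z$. Indeed, counterexamples with $R\to\infty$ would have a limit with $V=0$ and $L\le L(s_0;y)$. This limit is $s_0$, which again contradicts (4.4). Fix such an $R$.

Since $V$ is linear in $s|_X$, there are data $\hat y$ with
$$L(\cdot\,;y)+RV=L(\cdot\,;\hat y)+\text{const}.$$
Near $s_0$ we have $V=0$, so (4.3) holds for $\hat y$ as well.

*Step 3: replacing the constraints by samples.* For a large integer $W$ and each fixed node $\zeta$, add the samples $\zeta+iW^{-3}$, $0\le i<W$, with the values of $s_0$ as data. On $X$ we allow any data $y$ near $\hat y$.

Use the local coordinates $(u,h)$ of Lemma 2.1, where $h$ lists the values of $s-s_0$ at the fixed nodes. The full squared residual is
$$\Phi_W=W\|h\|^2+L_W(u,h;y).$$
Here $L_W-L=O(W^{-1})$ in every $C^r$ norm on a fixed neighborhood, since this difference consists of $O(W)$ terms of size $O(W^{-2})$.

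For large $W$, the function $\Phi_W$ is strongly convex in $h$ there. Its minimizer $h_W(u;y)$ solves $h=-(2W)^{-1}\nabla_hL_W$, and so is $O(W^{-1})$ together with its derivatives. Consequently
$$\phi_W(u;y):=\Phi_W(u,h_W(u;y);y)\longrightarrow L(s_u;y)$$
in every $C^r$ norm near $(0,\hat y)$.

By the surjectivity of (4.2) and the inverse function theorem, there are $y_W\to\hat y$ such that the derivatives of $\phi_W(\cdot\,;y_W)$ of orders $1,\dots,N-1$ vanish at $0$. The $N$-th derivative is at least $N!/2$ on an interval independent of large $W$. We use the data $y_W$, and let $\theta_W$ have the coordinates $(0,h_W(0;y_W))$. On a closed neighborhood $U$ of $s_0$, independent of $W$, we obtain
$$\Phi_W(\theta)-\Phi_W(\theta_W)\ge\tfrac12u^N+\|h-h_W(u;y_W)\|^2. \tag{4.5}$$
Along $h=h_W(u;y_W)$ the left-hand side is $O(u^N)$, and the first knot moves with nonzero speed.

*Step 4: global minimality.* We have $\Phi_W(\theta_W)\to L(s_0;\hat y)$. We claim that
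$$\liminf_{W\to\infty}\ \inf_{\Theta\setminus U}\Phi_W>L(s_0;\hat y).$$
Otherwise there is a sequence $W\to\infty$ of splines $s$ outside $U$, with simple knots and $\Phi_W\le L(s_0;\hat y)+o(1)$. Each cluster of added samples then contains a point at which $s-s_0=O(W^{-1/2})$.

By Lemma 2.1 we can fix a spline $\sigma$ with positive jumps such that $s_0-\sigma$ strictly alternates at the $k+2\ell-1$ fixed nodes, with last sign positive. For large $W$, Lemma 2.2 gives $2\ell-1$ alternating jumps of $s-\sigma$, of which $\ell$ are positive. Hence $s\in\mathcal P$. A subsequence converges to an element of $\mathcal Z$ with $L(\cdot\,;\hat y)\le L(s_0;\hat y)$. By Step 2 this is $s_0$, a contradiction.

For large $W$, therefore, every minimizing sequence eventually lies in $U$, and by (4.5) it converges to $\theta^0:=\theta_W$. The derivative $F'(\theta^0)$ is injective, because the jumps are nonzero and each knot interval contains $k$ samples. The lower bound on $E$ follows from (4.5). ∎

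## 5. RATES FOR TIKHONOV REGULARIZATION

It remains to show that flatness limits the rate and is compatible with the source condition.

**Proposition 5.1 [Lower bound].** *Let (2.2) have a regular solution $\theta^0$ that is flat of order $N>2$. After multiplying $y$ and $\alpha^0$ by a small positive constant, there are a prior $\theta^*$, a unit vector $e$ and $c>0$ such that the following hold with $y^\delta=y+\delta e$.*

(i) *Condition (2.4) is satisfied.*

(ii) *For all $\delta,\beta\ge0$, every minimizer $\theta$ of (2.3) satisfies*
$$\min\big\{\|\theta-\theta^0\|,\ \|F(\theta)-F(\theta^0)\|\big\}\ge c\,\min\{1,\delta+\beta\}^{1/(N-1)}.$$
*Minimizers exist when $\delta$ and $\beta$ are small.*

(iii) *For each small $\delta>0$ there are data $\tilde y$ with $\|\tilde y-y^\delta\|=\delta$ that have a regular solution $\tilde\theta$. It satisfies (2.4) with the same prior, and*
$$\min\big\{\|\tilde\theta-\theta^0\|,\ \|F(\tilde\theta)-F(\theta^0)\|\big\}\ge c\,\delta^{1/(N-1)}.$$

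By (iii), any method that is given $y^\delta$, $\delta$ and the prior errs by at least $\frac c2\delta^{1/(N-1)}$ on one of two problems, both of which satisfy all the hypotheses.

*Proof.* (i) Split $F'(\theta^0)=[B,\ G]$ according to $(\alpha,t)$, and put $v=F'(\theta^0)\theta'(0)$. Since $F'(\theta^0)$ is injective and $t'(0)\neq0$, the vector $v$ is not in the range of $B$. Choose $w_0$ with $B^*w_0=\alpha^0$ and $\langle w_0,v\rangle<0$.

Multiplying $y$ and the coefficients by $\lambda\in(0,1]$ preserves regularity and flatness. The derivative becomes $[B,\ \lambda G]$, and $v$ becomes $\lambda v$. The source condition then holds with
$$w=\lambda w_0,\qquad t^*=t^0-\lambda^2G^*w_0.$$
On balls of a fixed small radius about $(\lambda\alpha^0,t^0)$, the constant $L_F$ is bounded independently of $\lambda$. So (2.4) holds for small $\lambda$. We keep the old notation for the scaled objects, and note that
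$$\langle\theta^0-\theta^*,\theta'(0)\rangle=\langle w,v\rangle<0.$$

(ii) Let $U$ be a small closed ball about $\theta^0$ on which $F$ is bi-Lipschitz. By regularity, $\|F(\theta)-y\|$ exceeds its minimum by a fixed amount outside $U$. So for small $\delta$ and $\beta$ minimizers exist, and they tend to $\theta^0$ as $\delta,\beta\to0$. It also follows that $\|F(\theta)-F(\theta^0)\|$ is at least a constant times $\min\{1,\|\theta-\theta^0\|\}$. It therefore suffices to bound the parameter errors from below.

Take $e=v/\|v\|$, and write $\Delta\theta=\theta-\theta^0$ and $\Delta F=F(\theta)-F(\theta^0)$. Then
$$J(\theta)-J(\theta^0)=E(\theta)-2\langle y^\delta-y,\Delta F\rangle+2\beta\langle\theta^0-\theta^*,\Delta\theta\rangle+\beta\|\Delta\theta\|^2. \tag{5.1}$$
On an initial part of the flat curve, independent of $\delta$ and $\beta$, this is at most $C_1u^N-2c_1(\delta+\beta)u$ with $c_1>0$. Choose $u=c_2\min\{1,\delta+\beta\}^{1/(N-1)}$ with $c_2$ small. The value is then at most $-c_1(\delta+\beta)u$.

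On $U$, the expression (5.1) is at least $-C_2(\delta+\beta)\|\Delta\theta\|$, because $E\ge0$. For $\delta+\beta>0$, a minimizer thus either lies outside $U$ or satisfies $\|\Delta\theta\|\ge c_1u/C_2$.

(iii) Let $\tilde\theta$ minimize (2.3) with $\beta=0$. The lower bounds follow from (ii). We have $y\ne F(\theta^0)$, since otherwise $E$ would grow quadratically along the curve. For small $\delta$ we may therefore take $\tilde y$ on the segment from $y^\delta$ to $F(\tilde\theta)$, at distance $\delta$ from $y^\delta$. For every $\theta$,
$$\|\tilde y-F(\theta)\|\ge\|y^\delta-F(\theta)\|-\delta\ge\|\tilde y-F(\tilde\theta)\|.$$
Equality throughout forces $F(\theta)=F(\tilde\theta)$. Since $\|\tilde y-y\|\le2\delta$, minimizing sequences for $\tilde y$ eventually lie in $U$, where $F$ is injective. Hence $\tilde\theta$ is regular.

Finally, $\tilde\theta\to\theta^0$ as $\delta\to0$, and $F'(\theta^0)^*$ is onto. So the source condition at $\tilde\theta$ has solutions $\tilde w\to w$, and the strict inequality in (2.4) persists. ∎

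**Proposition 5.2 [Upper bound].** *Let $\theta^0$ be regular, and suppose that $E(\theta)\ge C\|\theta-\theta^0\|^M$ near $\theta^0$, where $M>1$ and $C>0$. For every prior, the minimizers of (2.3) satisfy*
$$\|\theta-\theta^0\|=O\big((\delta+\beta)^{1/(M-1)}\big)\qquad(\delta,\beta\to0).$$
*For every regular solution the growth assumption holds with $M=(4k-3)^{k+2\ell}+1$.*

*Proof.* As above, the minimizers tend to $\theta^0$. At a minimizer (5.1) is nonpositive, so $E(\theta)=O((\delta+\beta)\|\Delta\theta\|)$. This gives the rate.

Gwoździewicz [9] proved that a real polynomial $f$ of degree at most $D$ in $n$ variables with an isolated zero at $0$ satisfies $|f(\xi)|\ge C\|\xi\|^{(D-1)^n+1}$ near $0$. For each choice of signs, substitute $t_j=t_j^0\pm v_j^2$ in (2.1). Locally, $E$ becomes a polynomial of degree at most $4d+2=4k-2$ in the $k+2\ell$ variables $(p,c,v)$, with an isolated zero. The finitely many sign choices cover a neighborhood of $\theta^0$, and $|v_j|\ge|t_j-t_j^0|$ there. The growth estimate follows. ∎

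Combining these two propositions with Propositions 3.1 and 4.1 gives our main results.

**Theorem 5.1 [Exponentially small exponent].** *Let $k\ge3$ be odd, $\ell\ge(k+3)/2$ and*
$$N=2(k-1)^{\ell-(k+1)/2}.$$
*For any simple knots $t^0$ there are samples, data and a prior such that (2.2) has a regular solution with knots $t^0$, and assertions (i)–(iii) of Proposition 5.1 hold. In particular, no method guarantees a Hölder exponent above $1/(N-1)$ under the hypotheses of [4, Theorem 4.2].*

*Conversely, at every regular solution, Tikhonov regularization with $\beta=O(\delta)$ converges with exponent at least $(4k-3)^{-(k+2\ell)}$.*

**Theorem 5.2 [Dense samples and arbitrary order].** *Let $k\ge3$, let $N$ be even with $4\le N\le(k-2)\ell+1$, and let $S\subset[0,1]$ be finite. There are samples containing $S$, data and a prior such that (2.2) has a regular solution near which $F$ is analytic, and assertions (i)–(iii) of Proposition 5.1 hold. The knots can be taken arbitrarily close to any given simple knots.*

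*For these data the exponent $1/(N-1)$ is exact: it is attained by Tikhonov regularization with $\beta=O(\delta)$.*

With the choice $\beta\sim\sqrt\delta$ of [4], the error in both theorems is at least a constant times $\delta^{1/(2N-2)}$.

**Remark 5.1.** A curvature condition restores the rate. Let $\theta^0$ be regular and put $r=y-F(\theta^0)$. Suppose that $\theta^0$ is still a local minimizer for the data $y+\lambda r$, for some $\lambda>0$. Then $2(1+\lambda)\langle r,\Delta F\rangle\le\|\Delta F\|^2$ near $\theta^0$, and hence
$$E(\theta)\ge\frac{\lambda}{1+\lambda}\|\Delta F\|^2.$$
Proposition 5.2 now gives the error $O(\delta+\beta)$. This applies in particular if $F(\theta^0)$ is the projection of $y$ onto the convex hull of the nearby part of the range. Our data lie at the last point of a normal ray for which $\theta^0$ remains a minimizer. Uniqueness of the projection does not exclude such points.

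## 6. EXTENSIONS AND OPEN PROBLEMS

Our results concern the worst case. Both the data and the sample positions are specially chosen, and both constructions use clusters of samples. We do not know the worst exponent for equidistant samples.

For fixed odd $k$, Theorem 5.1 shows that the worst exponent among regular solutions decays exponentially in $\ell$, but it does not determine the base. For even $k$, including cubic splines, our examples give only decay of order $1/\ell$. Lemma 3.1 needs a polynomial of degree $k-1$ without real zeros, so its proof does not extend to this case. The same gap between linear and exponential flatness remains, for every $k\ge3$, when no knot may coincide with a sample.
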